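# The Exact Asymptotic Trade-off Between Hard Churn and Accuracy in Regular Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is retrained as data arrive keeps changing its predictions. Distillation from the previous model is known to be optimal for a soft proxy of this churn. The quantity of practical interest, however, is *hard* churn: the fraction of predicted labels that change. We determine the exact asymptotic Pareto frontier between hard churn and excess error for well-specified, smooth parametric binary classification with a regular decision boundary. Both quantities are averaged over the logarithm of the sample size. The lower bound applies to every algorithm at almost every parameter, and an explicit hysteresis rule attains it. We then locate distillation relative to this frontier. For logistic regression with bounded, rotation-invariant features, soft-label distillation with a data-dependent mixing weight is exactly Pareto optimal among all algorithms that release homogeneous linear classifiers. In general regular models, up to twice the excess error of ordinary retraining, a simple distillation schedule is within a factor $\sqrt{6/\pi}\,H$ of the least possible hard churn. Here $H\ge1$ is explicit, and equals 1 when uncertainty is constant along the decision boundary.

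## 1 Introduction

Each prediction that changes between two releases of a model may have to be reviewed, and may disturb the systems that consume it. Jiang et al. (2022) showed that distilling from the previous model is equivalent to minimizing a proper loss under a constraint on the divergence between old and new predicted probabilities. They adopted this soft notion of churn for tractability. Their motivation and their experiments concern label disagreements, and there distillation performed very well.

This leaves two questions. How much hard churn is unavoidable at a given accuracy? And how much is lost by distilling instead of attacking hard churn directly? A Bayes-optimal calculation cannot answer them, since a learner that knows the distribution never needs a second update. One has to bound entire sequences of data-dependent classifiers.

We answer both questions, with sharp constants, for binary classification in regular parametric models. Section 3 gives the assumptions and the asymptotic criteria. The optimality statements hold at almost every parameter.

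- **The frontier.** We compute the full trade-off between hard churn and excess error over all algorithms, including randomized and improper ones (Theorem 1). Staying within a factor $1+\delta$ of the excess error of retraining from scratch requires normalized churn of order $\delta^{-1/2}$ as $\delta\to0$.
- **An equivalence for hard churn.** In logistic regression with bounded, rotation-invariant features, tuned soft-label distillation traces the exact frontier of all algorithms that release homogeneous linear classifiers. This holds in every dimension $d\ge2$ (Theorem 3).
- **The price of the soft proxy.** In every regular model, convex or not, scheduled distillation with a restart safeguard is within a factor $\sqrt{6/\pi}\,H\approx1.38H$ of the optimum for $\delta\le1$ (Theorem 4). As $\delta\to0$, it beats retraining at geometrically spaced times by a factor $\sqrt2$ (Proposition 5).

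Appendix B shows that the same frontier governs stationary Gaussian process models observed in white noise, whatever their learning rate.

## 2 Related Works

**Prediction Churn.** Fard et al. (2016) studied churn over repeated launches. Goh et al. (2016) and Cotter et al. (2019) imposed it as a constraint. Jiang et al. (2022) proved optimality of distillation for one update under soft churn, and we use their training objective. Later work combines old and new models (Adam et al., 2023), relates churn to the set of near-optimal models (Watson-Daniels et al., 2024), and studies Bayesian updating with retraining or lifetime adjustment costs (Katz, 2026; Nguyen, 2026). We know of no earlier exact frontier for hard churn over a sequence of releases, and no earlier optimality theorem for distillation under hard churn.

**Tracking with Adjustment Costs.** Inaction bands and their verification by smooth fit are classical (Beneš et al., 1980; Dixit, 1989), and we borrow this method. Cohen et al. (2018) observed that switching costs turn estimation into hypothesis testing, which is also the form of our Algorithm 1. Cai et al. (2015) give lower bounds for tracking an observed diffusion as costs vanish. In that limit, Ekren et al. (2017) found a universal loss ratio $(12/\pi)^{1/3}$ between calendar-based and move-based portfolio rebalancing. Its counterpart appears in Section 4.4. In our problem the target is a classifier, the parameter is unknown and has no prior, and the price of churn need not be small.

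**Efficiency Bounds.** Bounds valid at almost every parameter go back to Le Cam (1953), and for cumulative loss to Rissanen (1986). Our Lemma 9 is in this tradition and uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

## 3 Distillation for Constraining Hard Churn

We observe i.i.d. examples $(x_i,y_i)$ with $x_i\sim\mu$, $y_i\in\{\pm1\}$ and $\mathbf E[y\mid x]=\eta_\theta(x)$. The unknown $\theta$ lies in the interior of a compact set $\Theta\subset\mathbb R^d$. "Almost every $\theta$" refers to Lebesgue measure on this interior. Gradients are taken in the parameter, and $\operatorname{sign}0=1$.

A *release rule* outputs a classifier $h_n$ with values in $\{\pm1\}$ after $n$ examples. It may be randomized, may know $\mu$ and the model, may output arbitrary measurable classifiers, and may leave its classifier unchanged for as long as it likes. Excess error and hard churn are
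$$e(h)=\tfrac12\mathbf E_x[(\operatorname{sign}\eta_\theta-h)\,\eta_\theta],\qquad \mathrm{Ch}(h,h')=\mathbf P_x(h\ne h').$$
We evaluate a rule by
$$R_N=\frac1{\log N}\sum_{n\le N}\mathbf E\,e(h_n),\qquad C_N=\frac1{\log N}\sum_{n\le N}\sqrt{n+1}\;\mathbf E\,\mathrm{Ch}(h_n,h_{n+1}),$$
and set $r=\limsup R_N$ and $c=\limsup C_N$. For example, a rule whose $n$th release has excess error $\sim r/n$ and churn $\sim c/n^{3/2}$ has coefficients $(r,c)$.

### 3.1 Regular Models

We assume throughout:

**(A1)** On a neighborhood of $\Theta$, the map $\vartheta\mapsto\eta_\vartheta(x)$ is $C^3$ with derivatives bounded uniformly in $(\vartheta,x)$. Also $\sup|\eta|<1$ and $\inf|\nabla\eta|>0$. Distinct parameters in $\Theta$ give distinct distributions, and the Fisher information $I_\vartheta$ is positive definite on $\Theta$.

**(A2)** For each $\theta\in\Theta$ there is a finite nonzero measure $\nu=\nu_\theta$ on $\mathbb R^d$ such that, for every continuous compactly supported $F$,
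$$\frac1t\,\mathbf E_xF\Big(\frac{\eta_\vartheta(x)}t,\nabla\eta_\vartheta(x)\Big)\to\iint F(w,\xi)\,dw\,\nu(d\xi)\qquad(t\downarrow0,\ \vartheta\to\theta).$$

Assumption (A2) says that the margin has a density at the decision boundary. By the coarea formula, it holds if $\mu$ has a positive continuous density on a compact manifold without boundary, $\eta$ is jointly smooth, and each $\eta_\theta$ has a nonempty zero set on which its $x$-gradient does not vanish.

Write $I=I_\theta$ and
$$s(\xi)=(\xi^\top I^{-1}\xi)^{1/2},\qquad m_p=\int s^p\,d\nu,\qquad H=m_1m_2^{1/2}m_{4/3}^{-3/2}.$$
Thus $s/\sqrt n$ is the standard error of the fitted margin at a boundary point. Hölder's inequality gives $H\ge1$, with equality when $s$ is $\nu$-a.e. constant.

Let $L_n$ be the average log loss on the first $n$ examples, and let $\hat\theta_n$ minimize it over $\Theta$. The *cold* rule releases $\hat h_n=\operatorname{sign}\eta_{\hat\theta_n}$. By Lemmas 7 and 8, its risk coefficient is $r_0=m_2/2$.

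The frontiers are expressed through the Dawson-type functions
$$D_k(a)=a^{1-k}e^{-a^2/2}\int_0^a t^{k-1}e^{t^2/2}\,dt,\qquad k=1,2,\dots$$
Let $a_k^*$ be the first positive zero of $D_k'$; numerically $a_1^*\approx1.307$. By Lemma 6, the map $a\mapsto D_k(a)/D_k'(a)-a$ is an increasing bijection from $(0,a_k^*)$ onto $(0,\infty)$. Call its inverse $\alpha_k$.

### 3.2 Three Release Rules

For a teacher $g\in\Theta$, let $L_n^g$ be the average cross-entropy against the teacher's probabilities at $x_1,\dots,x_n$. The distilled student of Jiang et al. is
$$T_n(g,\lambda)\in\operatorname*{argmin}_{\Theta}\ \lambda L_n+(1-\lambda)L_n^g.$$
Ties are broken measurably, with $T_n(g,1)=\hat\theta_n$. All three rules start from an arbitrary model.

> **Algorithm 1 (Hysteresis, price $\kappa>0$).** Let $b(s)=s\,\alpha_1(\kappa/s)$ and $\hat s_n(x)^2=\nabla\eta_{\hat\theta_n}(x)^\top I_{\hat\theta_n}^{-1}\nabla\eta_{\hat\theta_n}(x)$. Set $h_n(x)=\hat h_n(x)$ if $\sqrt n\,|\eta_{\hat\theta_n}(x)|>b(\hat s_n(x))$. Otherwise set $h_n(x)=h_{n-1}(x)$.

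Algorithm 1 amounts to mixing the cold prediction with the previous *hard* label. Its output generally lies outside the model class. The next two rules always release a single model from the class.

> **Algorithm 2 (Tuned distillation for logistic regression, tolerance $a$).** Rescale the teacher to $g=|\hat\theta_n|\,\theta_{n-1}/|\theta_{n-1}|$, which changes none of its labels. Take the smallest $\lambda\in[0,1]$ with
> $$L_n(T_n(g,\lambda))\le L_n(\hat\theta_n)+a^2/(2n),$$
> or $\lambda=1$ if there is no smallest. Set $\theta_n=T_n(g,\lambda)$ and release $\operatorname{sign}\eta_{\theta_n}$.

> **Algorithm 3 (Scheduled distillation, overhead $\delta>0$).** Let $\beta=(1+\delta)/(2\delta)$. If $|\theta_{n-1}-\hat\theta_n|\le(\log n)^2/\sqrt n$, set $\theta_n=T_n(\theta_{n-1},\min\{1,\beta/n\})$. Otherwise restart with $\theta_n=\hat\theta_n$. Release $\operatorname{sign}\eta_{\theta_n}$.

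## 4 Theoretical Guarantees

### 4.1 The Optimal Frontier

**Theorem 1.** *Assume (A1) and (A2). For $\kappa>0$, put $a=\alpha_1(\kappa/s)$ inside the integrals and define*
$$r(\kappa)=\int\frac{s^2a}{2D_1(a)}\,d\nu,\qquad c(\kappa)=\int\frac{s}{2D_1(a)}\,d\nu.$$

**Lower bound:** *For every release rule, for almost every $\theta$, and for all $\kappa>0$,*
$$\liminf_{N\to\infty}\,(R_N+\kappa C_N)\ge r(\kappa)+\kappa c(\kappa).$$

**Attainment:** *For each $\kappa>0$, Algorithm 1 satisfies $(R_N,C_N)\to(r(\kappa),c(\kappa))$ for almost every $\theta$.*

The exceptional set in the lower bound depends on the rule and cannot be removed: always releasing $\operatorname{sign}\eta_{\theta_0}$ gives $r=c=0$ at $\theta_0$.

**Corollary 2.** *Assume (A1) and (A2). For every release rule and almost every $\theta$:*

1. *If $r<\infty$, then $c\ge a_1^*m_1/2$.*
2. *If $r\le(1+\delta)r_0$ with $0<\delta\le1$, then*
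$$c\ge\frac{1+\delta}{\sqrt{12\,\delta}}\cdot\frac{m_1}{H}.$$

*The first bound is sharp as $\kappa\to\infty$ along the frontier, and the second is sharp as $\kappa\to0$.*

In particular, matching the cold rule's risk coefficient exactly forces $c=\infty$. At the other end, $r(\kappa)\to(a_1^*)^2r_0\approx1.71\,r_0$. Accepting a larger finite risk coefficient buys no further reduction in churn.

### 4.2 Optimality of Distillation among Linear Classifiers

Let $\eta_\theta(x)=\tanh(\theta\cdot x/2)$ with $d\ge2$, and let $\Theta=\{B_1\le|\theta|\le B_2\}$ with $0<B_1<B_2$. Let $\mu$ be rotation invariant, with compact support not containing $0$. Then (A1) holds, and (A2) follows by conditioning on $|x|$. Let $\iota$ be the eigenvalue of $I$ on $\theta^\perp$, and put $\sigma=(\iota|\theta|^2)^{-1/2}$ and $k=d-1$.

**Theorem 3.** *In this logistic model, for $0<a<a_k^*$ define*
$$r_a=\frac{a}{kD_k(a)}\,r_0,\qquad c_a=\frac{\sigma}{2\pi D_k(a)}.$$

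**Lower bound:** *For every rule that releases classifiers $\operatorname{sign}(u_n\cdot x)$ with $|u_n|=1$, for almost every $\theta$, and for all such $a$, the inequality $r\le r_a$ implies $c\ge c_a$. Moreover, $r<\infty$ implies $c\ge\inf_ac_a$.*

**Attainment:** *For each such $a$, Algorithm 2 satisfies $(R_N,C_N)\to(r_a,c_a)$ for almost every $\theta$.*

Algorithm 2 never evaluates a disagreement rate. Nevertheless, no method for training homogeneous linear classifiers has a better asymptotic trade-off here. This includes methods that solve the nonconvex hard-churn-constrained problem exactly.

### 4.3 The Price of Soft Churn

**Theorem 4.** *Assume (A1) and (A2). For every $\delta>0$ and every interior $\theta$, Algorithm 3 satisfies*
$$R_N\to(1+\delta)\,r_0,\qquad C_N\to\frac{1+\delta}{\sqrt{2\pi\delta}}\,m_1.$$
*Hence, for $\delta\le1$, any competing rule, and almost every $\theta$ at which the competitor has $r\le(1+\delta)r_0$, the churn coefficient of Algorithm 3 is at most $\sqrt{6/\pi}\,H$ times the competitor's. This factor is sharp as $\delta\to0$.*

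### 4.4 Advantage over Retraining Less Often

**Proposition 5.** *Assume (A1) and (A2), and fix $q>1$. Release the cold classifier at times $\lceil q^j\rceil$ and keep it in between. At every interior $\theta$,*
$$r=\frac{q-1}{\log q}\,r_0,\qquad c=\frac{\sqrt{2(q-1)/\pi}}{\log q}\,m_1.$$

Writing $r=(1+\delta)r_0$, the three approaches compare as follows.

| Rule | $\lim_{\delta\to0}\ c\sqrt\delta/m_1$ |
|---|---|
| Hysteresis (optimal) | $1/(\sqrt{12}\,H)\approx0.289/H$ |
| Scheduled distillation | $1/\sqrt{2\pi}\approx0.399$ |
| Retraining less often | $1/\sqrt{\pi}\approx0.564$ |

**Conclusion:** In regular binary models, hard churn has an exact efficiency bound and distillation comes within an explicit factor of it. For rotation-invariant logistic regression, improving on distillation requires leaving the model class. The results are asymptotic, and they do not cover misspecified or multiclass models.

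## A Proofs

### A.1 Preliminary Lemmas

We first solve the free-boundary problem that supplies both lower bounds. Fix $k$, and write $D=D_k$ and $p(\rho)=\rho+(k-1)/\rho$.

**Lemma 6.** *The number $a_k^*$ exists, $D''<0$ on $(0,a_k^*]$, and $\alpha_k$ is well defined. For $\kappa>0$ and $a=\alpha_k(\kappa)$, let $v_k(\kappa)=1/(2D'(a))$. Then*
$$v_k(\kappa)=\frac{a+\kappa}{2D(a)},\qquad v_k'(\kappa)=\frac1{2D(a)}.\tag{1}$$
*Define $\varphi(\rho)=D(\rho)/D'(a)-\rho$ on $[0,a]$ and $\varphi=\kappa$ on $[a,\infty)$, and extend it to an odd function. Then $|\varphi|\le\kappa$, the derivative $\varphi'$ is Lipschitz, and*
$$\rho^2+\varphi'(\rho)+p(\rho)\varphi(\rho)\ge2v_k(\kappa)-k\qquad(\rho>0),\tag{2}$$
*with equality for $\rho\le a$.*

*Proof.* We have $D(\rho)=\rho\int_0^1t^{k-1}e^{-\rho^2(1-t^2)/2}dt$. So $D$ is odd and analytic, $0<D(\rho)\le2/\rho$ for $\rho>0$, and
$$D(\rho)=\frac\rho k-\frac{\rho^3}{k(k+2)}+O(\rho^5).$$
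Thus $a_k^*$ exists and $D''<0$ just to the right of $0$. Also $D'=1-pD$.

Suppose $D''$ has a first zero $\rho\in(0,a_k^*]$. Then $D'''(\rho)\ge0$. Put $z=(k-1)/\rho^2$. At $\rho$ we have $0\le D'=-p'D/p$, so $z\ge1$. But then
$$D'''=\frac Dp(2p'^2-pp'')=\frac{2D}p(1-3z)<0,$$
a contradiction.

The function $D/D'-a$ therefore has positive derivative $-DD''/D'^2$, and it runs from $0$ to $\infty$. The function $1/(2D')$ has derivative $-D''/(2D'^2)$. This gives (1).

By concavity, $\varphi$ increases on $[0,a]$, with $\varphi(a)=\kappa$ and $\varphi'(a)=0$. Equality in (2) on $(0,a]$ follows from $D'+pD=1$. On $[a,\infty)$ the left side of (2) is the convex function $\rho^2+\kappa p(\rho)$. Differentiating the equality shows that its derivative at $a$ is $-\varphi''(a-)>0$. This proves (2). ∎

Now fix an interior $\theta$. Let $Z_n=\sqrt n(\hat\theta_n-\theta)$, and let $S_n=-n\nabla L_n(\theta)$ be the score. Let $\mathbf E_n$ denote expectation given the first $n$ examples and the rule's randomness. The notation $\tilde O$ hides powers of $\log n$.

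Let $G_n$ be the event that $L_n(\vartheta)$, $L_n^g(\vartheta)$ and their first two $\vartheta$-derivatives are within $(\log n)/\sqrt n$ of their means for all $\vartheta,g\in\Theta$. The summands are bounded and Lipschitz in $(\vartheta,g)$. Hoeffding's inequality on a net of polynomial size therefore gives $\mathbf P(G_n^c)=O(n^{-j})$ for every $j$.

**Lemma 7.** *For large $n$, the following hold on $G_n$.*

*(a) $Z_n=O(\log n)$ and $Z_n=I^{-1}S_n/\sqrt n+\tilde O(n^{-1/2})$.*

*(b) The increment $\Delta_n=\hat\theta_{n+1}-\hat\theta_n$ is $O(1/n)$, and*
$$\mathbf E_n\Delta_n=-n^{-3/2}Z_n+\tilde O(n^{-2}),\qquad \mathbf E_n\Delta_n\Delta_n^\top=n^{-2}I^{-1}+\tilde O(n^{-5/2}).$$

*(c) If $|g-\hat\theta_n|\le(\log n)^2/\sqrt n$, then $T_n(g,\lambda)$ is unique and continuous in $\lambda\in[0,1]$, and*
$$T_n(g,\lambda)-g=\lambda\big(\mathrm{Id}+\tilde O(n^{-1/2})\big)(\hat\theta_n-g).$$

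*Proof.* The function $L=\mathbf EL_n=\mathbf EL_n^\theta$ has unique minimizer $\theta$, with Hessian $I$ there. Consider $L_n$, the objective in (c), and $L_{n+1}$ for any value of the next example. Each is uniformly within $\tilde O(n^{-1/2})$ of $L$, together with two derivatives.

Each is therefore strongly convex on a fixed ball about $\theta$ and has a unique global minimizer. That minimizer lies within $\tilde O(n^{-1/2})$ of $\theta$, where the Hessian is $I+\tilde O(n^{-1/2})$. Expanding $\nabla L_n(\hat\theta_n)=0$ about $\theta$ gives (a).

Let $\ell$ be the loss of example $n+1$. Expanding $n\nabla L_n(\hat\theta_{n+1})+\nabla\ell(\hat\theta_{n+1})=0$ about $\hat\theta_n$ gives first $\Delta_n=O(1/n)$, and then
$$\Delta_n=-n^{-1}\nabla^2L_n(\hat\theta_n)^{-1}\nabla\ell(\hat\theta_n)+O(n^{-2}).$$
The vector $\nabla\ell(\hat\theta_n)$ has conditional mean $I(\hat\theta_n-\theta)+\tilde O(1/n)$ and conditional second moment $I+\tilde O(n^{-1/2})$. This proves (b).

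Since $\nabla L_n^g(g)=0$, the objective in (c) has gradient $\lambda\nabla L_n(g)=\lambda(I+\tilde O(n^{-1/2}))(g-\hat\theta_n)$ at $g$. Expanding its first-order condition about $g$ proves the formula. Continuity follows from uniqueness. ∎

In particular $Z_n\Rightarrow N(0,I^{-1})$, with all moments bounded.

Every quantity below is polynomially bounded in $n$, so the complements of $G_n$ and $G_{n+1}$ are negligible, and we work on these events. In pathwise estimates, $o(1)$ denotes a term bounded by a deterministic null sequence, possibly times a fixed power of $1+|Z_n|$ when only its expectation is used.

**Lemma 8.** *We have $\mathbf P_x(|\eta_\vartheta|\le t)=O(t)$ uniformly in $\vartheta\in\Theta$. As $\vartheta,\vartheta'\to\theta$,*
$$e(\operatorname{sign}\eta_\vartheta)=\tfrac12\int(\xi\cdot(\vartheta-\theta))^2\,d\nu+o(|\vartheta-\theta|^2),$$
$$\mathrm{Ch}(\operatorname{sign}\eta_\vartheta,\operatorname{sign}\eta_{\vartheta'})=\int|\xi\cdot(\vartheta'-\vartheta)|\,d\nu+o(|\vartheta'-\vartheta|).$$

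*Proof.* The first claim follows from (A2) and compactness of $\Theta$. By the portmanteau theorem, (A2) extends to bounded compactly supported functions that are continuous $dw\otimes\nu$-almost everywhere. It is also unaffected by uniformly vanishing perturbations of the two arguments.

Let $t=|\vartheta'-\vartheta|$, and pass to a subsequence with $(\vartheta'-\vartheta)/t\to u$. Then $\eta_{\vartheta'}/t=\eta_\vartheta/t+\nabla\eta_\vartheta\cdot u+o(1)$ uniformly in $x$. Applying (A2) to the indicator that $w$ lies between $0$ and $-\xi\cdot u$ gives the churn formula. The same argument, based at $\theta$ and with the indicator multiplied by $|w|$, gives the error formula. ∎

Write $\langle X_n\rangle_N=(\log N)^{-1}\sum_{n\le N}\mathbf EX_n/n$. The next lemma says that no statistic stays correlated with the estimation error. It is what lets us treat arbitrary rules.

**Lemma 9.** *Let $\psi_n$ be uniformly bounded real functions of the first $n$ examples and the rule's randomness, not depending on $\theta$. Then $\langle\psi_nZ_n\rangle_N\to0$ for almost every $\theta$.*

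*Proof.* Fix a coordinate $i$. Put $f_n(\theta)=\mathbf E_\theta\psi_n$ and
$$q_n(\theta)=n^{-1/2}\,\mathbf E_\theta[\psi_nS_{n,i}]=n^{-1/2}\,\partial_if_n(\theta).$$
By Lemma 7(a), it suffices to show that $B_N=(\log N)^{-1}\sum_{n\le N}q_n/n$ tends to $0$ almost everywhere.

Cauchy–Schwarz gives $q_n=O(1)$. Also $\partial_i^2f_n=\mathbf E_\theta[\psi_n(S_{n,i}^2+\partial_iS_{n,i})]=O(n)$, so $\partial_iq_n=O(\sqrt n)$. Let $\omega\ge0$ be smooth and compactly supported in the interior of $\Theta$. For $m\le n$, integration by parts gives
$$\int\omega\,q_mq_n\,d\theta=-n^{-1/2}\int f_n\,\partial_i(\omega q_m)\,d\theta=O\big(\sqrt{m/n}\big).$$
Summing yields $\int\omega B_N^2=O(1/\log N)$. This is summable along $N_j=\lceil e^{j^2}\rceil$, so $B_{N_j}\to0$ almost everywhere on $\{\omega>0\}$. Since $q_n$ is bounded and $\log N_{j+1}/\log N_j\to1$, the whole sequence converges. Countably many $\omega$ cover the interior. ∎

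Finally, fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

### A.2 Proof of Theorem 1

Put $V(\kappa)=\int s^2v_1(\kappa/s)\,d\nu$. By (1), $V(\kappa)=r(\kappa)+\kappa c(\kappa)$ and $V'(\kappa)=c(\kappa)$.

**Step 1: a certificate.** Write $s=s(\nabla\eta_\theta(x))$. By (A1), it lies in a compact subinterval of $(0,\infty)$ that does not depend on $x$ or $\theta$. Let $\varphi$ be the function of Lemma 6 for $k=1$ and price $\kappa/s$. For a large integer $A$, define
$$\Phi(w)=s\,\varphi(w/s)\,\chi(|w|/A),\qquad \mathcal L\Phi=\tfrac12(s^2\Phi''+w\Phi'+\Phi),\qquad\Gamma(w)=w+\mathcal L\Phi(w).$$
The dependence on $x$ is suppressed. We have $|\Phi|\le\kappa$, and $\Phi''$ is piecewise Lipschitz with jumps only at $\pm b(s)$.

Differentiating the equality in (2) gives $\Gamma=0$ for $|w|<b(s)$. For $b(s)<|w|\le A/2$ we have $\Gamma=w+\frac\kappa2\operatorname{sign}w$. For $|w|>A/2$, the term $\mathcal L\Phi$ is bounded independently of $A$. So for large $A$,
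$$w\,\Gamma(w)\ge0\quad\text{for all }w.\tag{3}$$

Let $W_n(x)=\sqrt n\,\eta_{\hat\theta_n}(x)$ and $Q_n[F]=\frac12\sqrt n\,\mathbf E_xF$. By Lemma 8, any fixed bounded range of $W_n$ has $Q_n$-mass $O(1)$. By (A2), the set where $|W_n|$ is within $o(1)$ of $b(s)$ has $Q_n$-mass $o(1)$.

**Step 2: churn.** Define the bounded quantities $\Psi_n=Q_n[h_n\Phi(W_n)]$ and $\Psi_n^+=Q_{n+1}[h_n\Phi(W_{n+1})]$. Since $|\Phi|\le\kappa$,
$$\kappa\sqrt{n+1}\,\mathrm{Ch}(h_n,h_{n+1})=J_n+(\Psi_{n+1}-\Psi_n)-(\Psi_n^+-\Psi_n)\quad\text{with }J_n\ge0.\tag{4}$$

By Lemma 7(b), $W_{n+1}-W_n=O(n^{-1/2})$ for all $x$. So only points with $|W_n|\le A+1$ contribute to $\Psi_n^+-\Psi_n$. At these points, up to $\tilde O(n^{-3/2})$, the increment has conditional mean $(W_n/2-\nabla\eta_\theta\cdot Z_n)/n$ and conditional second moment $s^2/n$.

Expand $\Phi$ to second order. The remainder is $O(n^{-3/2})$, except within $O(n^{-1/2})$ of $\pm b(s)$, where it is $O(1/n)$. That set has $Q_n$-mass $o(1)$. Including the factor $\sqrt{1+1/n}$, we obtain
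$$n\,\mathbf E_n[\Psi_n^+-\Psi_n]=Q_n[h_n\mathcal L\Phi(W_n)]-Q_n[h_n\Phi'(W_n)\nabla\eta_\theta]\cdot Z_n+o(1).\tag{5}$$

**Step 3: error.** Let $\mathbf 1_A$ be the indicator of $|W_n|\le A$. Since $\sqrt n\,\eta_\theta=W_n-\nabla\eta_\theta\cdot Z_n+\tilde O(n^{-1/2})$,
$$n\,e(h_n)=n\,e(\hat h_n)+Q_n[(\hat h_n-h_n)W_n\mathbf 1_A]-Q_n[(\hat h_n-h_n)\mathbf 1_A\nabla\eta_\theta]\cdot Z_n+E_n+o(1),\tag{6}$$
where $E_n=Q_n[(\hat h_n-h_n)\sqrt n\,\eta_\theta\,(1-\mathbf 1_A)]$.

The integrand of $E_n$ is negative only where $W_n$ and $\eta_\theta$ have opposite signs. There $|W_n|+\sqrt n|\eta_\theta|\le K|Z_n|$, for a constant $K$ independent of $A$. Lemma 8 gives $E_n\ge-O(|Z_n|^2)\mathbf 1\{K|Z_n|>A\}$, and hence $\mathbf EE_n\ge-O(1/A)$.

**Step 4: the lower bound.** In the coefficients of $Z_n$ in (5) and (6), replace $s$ and $\nabla\eta_\theta$ by $\hat s_n$ and $\nabla\eta_{\hat\theta_n}$. This changes them by $o(1)$ and turns them into statistics, which are uniformly bounded by Lemma 8. By Lemma 9, these terms vanish in the average $\langle\cdot\rangle_N$ for almost every $\theta$.

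Next, $(\hat h_n-h_n)W_n-h_n\mathcal L\Phi=(\hat h_n-h_n)\Gamma-\hat h_n\mathcal L\Phi$. Since $\mathcal L\Phi=\frac12(s^2\Phi'+w\Phi)'$ and $\Phi'(0)=2v_1(\kappa/s)-1$, (A2) gives
$$-Q_n[\hat h_n\mathcal L\Phi(W_n)]\to-\int\!\!\int_0^\infty\mathcal L\Phi\,dw\,d\nu=\tfrac12\int s^2\Phi'(0)\,d\nu=V(\kappa)-r_0.$$
Also $n\,\mathbf Ee(\hat h_n)\to r_0$, and the bounded terms $\Psi_n$ telescope. Summing (4)–(6) gives, for almost every $\theta$,
$$R_N+\kappa C_N=V(\kappa)+\Big\langle Q_n\big[(\hat h_n-h_n)\Gamma(W_n)\mathbf 1_A\big]+E_n+nJ_n\Big\rangle_N+o(1).\tag{7}$$
The first term in the average is nonnegative by (3), and $J_n\ge0$. Letting $A\to\infty$ through the integers proves the lower bound for all rational $\kappa$ outside one null set. Continuity of $V$ and $C_N\ge0$ extend it to all $\kappa$.

**Step 5: attainment.** Consider Algorithm 1, and take $A>2\max_s b(s)$ large. Then $E_n=0$.

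The product $(\hat h_n-h_n)\Gamma(W_n)$ vanishes unless $b(s)\le|W_n|\le b(\hat s_n)$. Since $\hat s_n\to s$ uniformly, this set has $Q_n$-mass $o(1)$.

If the label at $x$ changes at time $n+1$, then $h_{n+1}W_{n+1}>b(\hat s_{n+1})$ and $h_{n+1}W_n\le b(\hat s_n)$. Hence $h_{n+1}W_{n+1}\to b(s)$ and $h_{n+1}\Phi(W_{n+1})\to\kappa$, uniformly over such $x$ on $G_n\cap G_{n+1}$. Thus $J_n\le\varepsilon_n\sqrt{n+1}\,\mathrm{Ch}(h_n,h_{n+1})$ for a deterministic sequence $\varepsilon_n\to0$.

Now (7) reads $R_N+\kappa C_N=V(\kappa)+o(1+C_N)$. So $C_N$ is bounded and $R_N+\kappa C_N\to V(\kappa)$. Subtracting this from the lower bound at another price $\kappa'$ gives
$$\liminf\,(\kappa'-\kappa)C_N\ge V(\kappa')-V(\kappa).$$
Letting $\kappa'\to\kappa$ from each side shows that $C_N\to V'(\kappa)=c(\kappa)$. Hence $R_N\to r(\kappa)$. ∎

### A.3 Proof of Corollary 2

We have $D_1(a_1^*)=1/a_1^*$. Dividing the lower bound of Theorem 1 by $\kappa$ and letting $\kappa\to\infty$ proves part 1 and its sharpness.

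For part 2, integration by parts and Chebyshev's integral inequality give
$$\delta_a:=\frac a{D_1(a)}-1=\frac{\int_0^at^2e^{t^2/2}dt}{\int_0^ae^{t^2/2}dt}\ge\frac{a^2}3.$$
If $1+\delta<(a_1^*)^2$, choose $\kappa$ with $r(\kappa)=(1+\delta)r_0$ and put $a=\alpha_1(\kappa/s)$. Otherwise put $a\equiv a_1^*$. In both cases $\int s^2\delta_a\,d\nu\le\delta m_2$, and Theorem 1 or part 1 gives
$$c\ge\int s\,\frac{1+\delta_a}{2a}\,d\nu\ge\int s\,\frac{1+\delta_a}{\sqrt{12\,\delta_a}}\,d\nu.$$
Let $t=\delta_a/\delta$ and $q=(1-\delta)/(2+2\delta)\in[0,\frac12)$. The weighted AM–GM inequality gives
$$\frac{1+\delta_a}{\sqrt{\delta_a}}\ge\frac{1+\delta}{\sqrt\delta}\,t^{-q}.$$
Hölder's inequality gives
$$m_{4/3}=\int(st^{-q})^{2/3}(s^2t)^{2q/3}(s^2)^{(1-2q)/3}\,d\nu\le\Big(\int st^{-q}\,d\nu\Big)^{2/3}m_2^{1/3}.$$
So $\int st^{-q}d\nu\ge m_1/H$, which proves part 2.

As $\kappa\to0$, the series for $D_1$ gives $a^3\sim3\kappa/(2s)$ and $\delta_a\sim a^2/3$. Therefore
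$$\big(r(\kappa)/r_0-1\big)\,c(\kappa)^2\to\frac{m_{4/3}^3}{12\,m_2}=\frac{m_1^2}{12H^2},$$
which is the claimed sharpness. ∎

### A.4 Proof of Theorem 3

Put $\tilde R_N=kR_N/(2r_0)$ and $\tilde C_N=\pi C_N/\sigma$. We show that, for almost every $\theta$,
$$\liminf\,(\tilde R_N+\kappa\tilde C_N)\ge v_k(\kappa),\tag{8}$$
and that $\tilde R_N+\kappa\tilde C_N\to v_k(\kappa)$ for Algorithm 2 with $a=\alpha_k(\kappa)$. The lower bounds of the theorem then follow from (1), the second by letting $\kappa\to\infty$. The separate limits follow from (1) and the differentiation argument in Step 5 above.

**Step 1: geometry.** Let $u=\theta/|\theta|$ and $\hat u_n=\hat\theta_n/|\hat\theta_n|$, and let $P$ be the projection onto $u^\perp$. Define
$$Y_n=\frac{\sqrt n\,(u_n-\hat u_n)}\sigma,\qquad Y_n^+=\frac{\sqrt{n+1}\,(u_n-\hat u_{n+1})}\sigma,\qquad\zeta_n=\frac{PZ_n}{\sigma|\theta|}.$$
Then $\sqrt n(u_n-u)/\sigma=Y_n+\zeta_n+o(1)$ and $\mathbf E|\zeta_n|^2\to k$.

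By rotation invariance, the churn between two linear classifiers is their angle divided by $\pi$. Also $e(h_n)$ is a nondecreasing function of $|u_n-u|$, because the disagreement wedges are nested. By Lemma 8 this function is asymptotically quadratic at $0$, and the cold rule identifies the constant. So for bounded $Y_n$,
$$\tilde e_n:=\frac{k}{2r_0}\,n\,e(h_n)=\tfrac12|Y_n+\zeta_n|^2+o(1).\tag{9}$$

**Step 2: a potential.** Take $\varphi$ from Lemma 6 for this $k$ and $\kappa$, and let $\gamma=2v_k(\kappa)-k$. Define
$$\varphi_A(\rho)=\varphi(\rho)\chi(\rho/A),\qquad U(y)=\int_0^{|y|}\varphi_A,\qquad\Lambda(\rho)=\rho^2+\varphi_A'(\rho)+p(\rho)\varphi_A(\rho).$$
The function $U$ is bounded, $\kappa$-Lipschitz, and constant for $|y|\ge A$. Its Hessian is Lipschitz. By (2), for large $A$ we have $\Lambda\ge\gamma$ everywhere, with equality on $[0,a]$. Since an angle is at least its chord,
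$$\frac{\kappa\pi}\sigma\sqrt{n+1}\,\mathrm{Ch}(h_n,h_{n+1})=J_n+\big(U(Y_n^+)-U(Y_n)\big)-\big(U(Y_{n+1})-U(Y_n)\big)\quad\text{with }J_n\ge0.\tag{10}$$

By Lemma 7(b), $Y_n^+-Y_n=O(n^{-1/2})$. When $|Y_n|\le A+1$, this increment has conditional mean $(Y_n/2+\zeta_n)/n$ and conditional second moment $P/n$, up to $\tilde O(n^{-3/2})$. In that case $Y_n$ is within $\tilde O(n^{-1/2})$ of $u^\perp$. On $u^\perp$ we have $\operatorname{tr}(P\nabla^2U)=\varphi_A'+(k-1)\varphi_A/\rho$. Taylor's formula therefore gives, for every value of $Y_n$,
$$d_n:=n\,\mathbf E_n[U(Y_n^+)-U(Y_n)]=\tfrac12\big(\Lambda(|Y_n|)-|Y_n|^2\big)+\nabla U(Y_n)\cdot\zeta_n+o(1).\tag{11}$$
By (10), $\tilde R_N+\kappa\tilde C_N=\langle\tilde e_n+d_n+nJ_n\rangle_N+o(1)$.

**Step 3: the lower bound.** Let $\hat Y_n$ be $Y_n$ with $\sigma$ evaluated at $\hat\theta_n$. It is a statistic.

If $|\hat Y_n|\le2A$, then (9) and (11) give
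$$\tilde e_n+d_n=\tfrac12\Lambda(|Y_n|)+\tfrac12|\zeta_n|^2+\big(\hat Y_n+\nabla U(\hat Y_n)\big)\cdot\zeta_n+o(1).\tag{12}$$
By Lemma 9, the linear term multiplied by $\mathbf 1\{|\hat Y_n|\le2A\}$ averages to zero for almost every $\theta$.

If $|\hat Y_n|>2A$, then $|Y_n|>A+1$ and $d_n=0$. If in addition $|\zeta_n|\le A/4$, monotonicity of the excess error gives $\tilde e_n\ge A^2/5\ge\frac12(\gamma+|\zeta_n|^2)$ for large $A$ and $n$. On the remaining event $|\zeta_n|>A/4$, the quantity $\frac12(\gamma+|\zeta_n|^2)$ contributes $O(1/A)$ in expectation.

Altogether, the left side of (8) is at least $\frac12(\gamma+k)-O(1/A)$. Letting $A\to\infty$ proves (8), first for rational $\kappa$ and then for all $\kappa$.

**Step 4: attainment.** In this step all $o(1)$ terms are deterministic. On $G_n$, the constraint in Algorithm 2 forces $n(\theta_n-\hat\theta_n)^\top I(\theta_n-\hat\theta_n)\le a^2+o(1)$. The matrix $I$ preserves $u^\perp$ and acts there as $\iota$. Hence $|Y_n|\le a+o(1)$. So (12) applies, with $\Lambda(|Y_n|)=\gamma+o(1)$. Also $|Y_n^+|\le a+o(1)$.

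At time $n+1$ the teacher satisfies $g-\hat\theta_{n+1}=|\hat\theta_{n+1}|(u_n-\hat u_{n+1})$. By Lemma 7(c), uniformly in $\lambda$,
$$2(n+1)\big[L_{n+1}(T_{n+1}(g,\lambda))-L_{n+1}(\hat\theta_{n+1})\big]=(1-\lambda)^2|Y_n^+|^2+o(1).$$
If the selected $\lambda$ is $0$, the classifier does not change and $J_n=0$. Otherwise the constraint is tight, by continuity. This forces $|Y_n^+|=a+o(1)$ and $\lambda=o(1)$. Normalizing the student in Lemma 7(c) then gives
$$Y_{n+1}-Y_n^+=-\lambda\big(Y_n^++o(1)\big).$$
Along this segment $\nabla U=\kappa Y_n^+/|Y_n^+|+o(1)$, and the ratio of angle to chord tends to $1$. Hence $J_n=o(1)\sqrt{n+1}\,\mathrm{Ch}(h_n,h_{n+1})$.

It follows that $\tilde R_N+\kappa\tilde C_N=v_k(\kappa)+o(1+\tilde C_N)$ for almost every $\theta$, which gives the required convergence. ∎

### A.5 Proof of Theorem 4

Work on the event that $G_j$ holds for all $\sqrt n\le j\le n+1$. Its complement has probability smaller than every power of $1/n$. Put $X_j=\sqrt j\,(\theta_j-\theta)$.

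The restart rule and Lemma 7 give $X_j=O(\log^2n)$ throughout this range. A restart sets $X_j=Z_j=O(\log n)$. At any other step, Lemma 7(c) gives
$$X_j=\Big(1-\frac{\beta-1/2}j\Big)X_{j-1}+\frac\beta jZ_j+\tilde O(j^{-3/2}).\tag{13}$$
Since $\beta>\frac12$, the initial value decays polynomially, and $X_j=O(\log n)$ for $j\ge n^{3/5}$. For large $n$ there is therefore no restart after time $n^{2/3}$.

Unroll (13) from that time and substitute Lemma 7(a). This yields
$$X_n=n^{-1/2}\sum_{i\le n}\omega_{n,i}\,I^{-1}(S_i-S_{i-1})+o(1).$$
The weights $\omega_{n,i}$ are deterministic. As step functions of $i/n$, they converge in $L^2(0,1)$ to $\omega(t)=\beta\int_t^1z^{\beta-2}dz$, by dominated convergence and $\beta>\frac12$. Direct integration gives
$$\int_0^1\omega=1,\qquad\int_0^1\omega^2=\frac{2\beta}{2\beta-1}=1+\delta.$$
The score increments are bounded, centered and independent. So the Lindeberg theorem gives $X_n\Rightarrow N(0,(1+\delta)I^{-1})$ and $Z_n-X_n\Rightarrow N(0,\delta I^{-1})$, with all moments bounded.

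By Lemma 7(c), $\theta_{n+1}-\theta_n=\beta n^{-3/2}(Z_n-X_n+o(1))$. Lemma 8 now gives
$$n\,\mathbf Ee(h_n)\to(1+\delta)\frac{m_2}2,\qquad n^{3/2}\,\mathbf E\,\mathrm{Ch}(h_n,h_{n+1})\to\beta\sqrt{\frac{2\delta}\pi}\,m_1=\frac{1+\delta}{\sqrt{2\pi\delta}}\,m_1.$$
The comparison and its sharpness follow from Corollary 2. ∎

### A.6 Proof of Proposition 5

Let $n_j=\lceil q^j\rceil$. The expected excess errors over $[n_j,n_{j+1})$ sum to $(q-1)r_0+o(1)$. By Lemma 7(a), $\sqrt{n_{j+1}}\,(\hat\theta_{n_{j+1}}-\hat\theta_{n_j})\Rightarrow N(0,(q-1)I^{-1})$, with bounded moments. By Lemma 8, each update therefore contributes weighted churn $\sqrt{2(q-1)/\pi}\,m_1+o(1)$. There are $\log N/\log q+O(1)$ updates by time $N$. ∎

## B Additional Theoretical Results

The frontier is not tied to finite dimension or to the rate $1/n$.

Let $f$ be a centered stationary Gaussian process on a torus, with continuous covariance, unit variance and covariance eigenvalues $\mu_j$. Observe $f$ in space-time white noise. At time $t$ the posterior variance at every point is $\sum_j\mu_j/(1+t\mu_j)$. Write it as $e^{-\tau}$ and use $\tau$ as time. The posterior mean $M_\tau(x)$ is then a continuous Gaussian martingale with variance $1-e^{-\tau}$.

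A release rule is an adapted, right-continuous process $h_\tau(x)\in\{\pm1\}$ with locally finitely many flips. Its loss is $|f(x)|\mathbf 1\{h_\tau(x)\ne\operatorname{sign}f(x)\}$. Averaging over $f$, the noise and a uniform $x$, set
$$R_T=\frac1T\int_0^Te^\tau\,\mathbf E[\text{loss}]\,d\tau,\qquad C_T=\frac1T\,\mathbf E\sum_{\text{flips at }\tau\le T}e^{\tau/2}.$$

**Proposition 10.** *In this model, take $s\equiv1$ and let $\nu$ have mass $(2\pi)^{-1/2}$. Then the lower bound of Theorem 1 holds for every release rule. It is attained by hysteresis on $e^{\tau/2}M_\tau$ with thresholds $\pm\alpha_1(\kappa)$.*

*The continuous-time analogue of Algorithm 3 sets $F_0=0$ and $F_\tau'=\beta(M_\tau-F_\tau)$, and releases a constant label until $\tau=1$ and $\operatorname{sign}F_\tau$ afterwards. It has the limits stated in Theorem 4. In particular, for $\delta\le1$ its churn is within a factor $\sqrt{6/\pi}$ of optimal.*

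*Proof.* The process $W_\tau=e^{\tau/2}M_\tau$ solves $dW=\frac12W\,d\tau+dB$ and has law $N(0,e^\tau-1)$. So $e^{\tau/2}$ times its density tends to $(2\pi)^{-1/2}$, locally uniformly.

For a score $F$ that is centered and jointly Gaussian with $f$, the expected loss of $\operatorname{sign}F$ is $(1-\operatorname{corr}(f,F))/\sqrt{2\pi}$. Hence $\hat h=\operatorname{sign}M$ has risk coefficient $r_0=m_2/2$. For any $h$, the additional expected loss multiplied by $e^\tau$ equals $\frac12e^{\tau/2}\mathbf E[(\hat h-h)W]$.

Take $\Phi$ from Section A.2 and put $\Pi_\tau=e^{\tau/2}\Phi(W_\tau)$. Then $\mathbf E|\Pi_T|=O(1)$, and Itô's formula gives $d\Pi=e^{\tau/2}(\mathcal L\Phi\,d\tau+\Phi'\,dB)$. Integration by parts yields
$$\kappa\sum_{\text{flips}}e^{\tau/2}\ge\tfrac12\int_0^T\Pi\,dh=\tfrac12[\Pi h]_0^T-\tfrac12\int_0^Th\,d\Pi.$$
As in Step 4 of Section A.2,
$$R_T+\kappa C_T\ge V(\kappa)+\frac1{2T}\int_0^Te^{\tau/2}\,\mathbf E[(\hat h-h)\Gamma(W)]\,d\tau+o(1).$$
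The integral is nonnegative by (3). For hysteresis it vanishes and the inequality is an equality. Differentiating in $\kappa$, as in Step 5, separates the two limits.

For the smoothing rule, $K=M-F$ solves $dK=-\beta K\,d\tau+e^{-\tau/2}dB$. Since $\beta>\frac12$,
$$\operatorname{Var}K\sim\frac{e^{-\tau}}{2\beta-1}=\delta e^{-\tau},\qquad\operatorname{Cov}(K,M)=o(e^{-\tau/2}).$$
The residual $f-M$ is independent of the observations. So $\operatorname{Var}(f-F)\sim(1+\delta)e^{-\tau}$ and $\operatorname{Cov}(f-F,f)=o(e^{-\tau/2})$. This gives $1-\operatorname{corr}(f,F)\sim\frac12(1+\delta)e^{-\tau}$, which is the risk limit.

Finally, $\operatorname{Var}F\to1$ and $\operatorname{corr}(K,F)\to0$. By Rice's formula, the expected rate of sign changes is the density of $F$ at $0$ times $\mathbf E[\,|\beta K|\mid F=0]$. This is asymptotic to $(2\pi)^{-1/2}\beta\sqrt{2\delta/\pi}\,e^{-\tau/2}$, which is the churn limit. The factor $\sqrt{6/\pi}$ follows from the proof of Corollary 2 with $H=1$. ∎
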